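# Parity Patterns of Fractional Spline Eigenbases on Symmetric Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** For cubic smoothing splines on symmetric knots, the eigenvectors of the projected kernel matrix are alternately even and odd. We ask how much of this survives when $|r|^3$ is replaced by $|r|^\alpha$, where $\alpha>0$ is not an integer and the knots are symmetric but otherwise arbitrary. For $\alpha<3$ we determine all parity sequences of the leading eigenvectors. When $2<\alpha<3$, for instance, a sequence occurs if and only if the even terms never outnumber the odd ones by more than one in an initial segment. For every non-integer $\alpha$ we find the exact range of the difference between the numbers of even and odd eigenvectors above a threshold. This range is a half-line of integers, and the difference can be proportional to the number of knots. For $2<\alpha<4$, $\alpha\ne3$, the number of sign changes can also be arbitrarily far above or below the Sturm count.

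**Keywords:** Parity of eigenvectors; Demmler–Reinsch basis; Fractional splines; Reflection positivity; Ballot sequences

## 1. Introduction

The eigenfunctions of a symmetric Sturm–Liouville problem are alternately even and odd. Alternation consists of two inequalities. As one runs through the eigenfunctions, the odd ones never get ahead of the even ones, and the even ones never get ahead by more than one. When a basis satisfies both, the symmetry of each member can be read from its index.

Huang, Lin, Tzeng and Yuan [8] proved alternation for the cubic spline eigenbasis on equally spaced knots. The cubic spline belongs to a family of smoothing splines indexed by a real degree $\alpha$ [5, 11], and parity makes sense whenever the knots are symmetric. It is therefore natural to ask how far their theorem extends within this family.

In this article we show that, for non-integer $\alpha$, one of the two inequalities fails by an unbounded amount. The other survives up to an additive constant, which we determine exactly. We first fix the matrices.

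**Definition 1.1.** Let $\alpha>0$ not be an even integer, and put $m=\lceil\alpha/2\rceil$, so that $2m-2<\alpha<2m$. For knots $x_1<\dots<x_n$ with $n>m$, let

$$\Omega=Q\Phi Q,\qquad \Phi=[\phi(x_i-x_j)],\qquad \phi(r)=(-1)^m|r|^\alpha,$$

where $Q$ is the orthogonal projection onto the complement of the sampled polynomials of degree less than $m$. The knots are *symmetric* if $x_{n+1-i}=-x_i$ for all $i$.

The matrix $\Omega$ is positive semidefinite with nullity $m$ [12, Chapter 8]. For $2<\alpha<4$ we have $m=2$, and $Q$ is the projection used in [8].

For symmetric knots, $\Omega$ has an eigenbasis of even and odd vectors. A vector has *type* $+1$ if it has the parity of $x^m$, and type $-1$ if it has the opposite parity. For $\lambda>0$, let $N_\pm(\lambda)$ count the eigenvalues of type $\pm1$ that exceed $\lambda$. The *imbalance* is

$$h(\lambda)=N_+(\lambda)-N_-(\lambda).$$

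A sequence $(\sigma_1,\dots,\sigma_N)$ of signs is *realizable* if, for some symmetric knots, the $N$ largest eigenvalues are positive and simple and have these types in decreasing order. Alternation is the sequence $+1,-1,+1,\dots$, for which $h\in\{0,1\}$.

Our main result (Theorem 3.6) concerns non-integer $\alpha$. If $\alpha<2m-1$, every sequence with partial sums at most $1$ is realizable. If $\alpha>2m-1$, every sequence with nonnegative partial sums is realizable. For $\alpha<3$ there are no others. The theorem also gives $|h|=N$ with only $m+2(m+1)N$ knots. Theorem 4.4 shows that the possible imbalances are exactly the integers $h\le\lceil m/2\rceil$ in the first case and $h\ge-\lfloor m/2\rfloor$ in the second. Theorem 5.2 treats sign changes when $m=2$.

For odd integer $\alpha$, alternation on all symmetric knots follows from the theorem of Demmler and Reinsch [3], which rests on oscillatory matrices [7]; see Remark 3.7. Positive results without total positivity include Trench's interlacing theorem for Toeplitz matrices with monotone symbols [10] and Zhang's Sturm theorem for the Dirichlet fractional Laplacian on an interval [13]. The closest negative results that we know concern the first two eigenfunctions of nonlocal operators. Abatangelo and Jarohs [1] give a domain on which the first eigenfunction of a higher-order fractional Laplacian changes sign. Andrews and Chen [2] construct a potential for which the second eigenfunction of $(-\Delta)^{1/2}+V$ changes sign at least twice. Their reduction of narrow wells to a matrix with adjustable diagonal is the idea behind Theorem 3.6(3). Here we prescribe arbitrarily many parities at once and prove matching restrictions.

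## 2. Preliminaries

Our examples are built from small clusters of knots, which act like derivatives at a point. This section sets up the corresponding limits. From now on $\alpha$ is not an integer, except in remarks that say otherwise, and

$$\tau=\operatorname{sgn}(\alpha-2m+1).$$

**Definition 2.1.** Put $\delta_y^j(f)=f^{(j)}(y)/j!$ and $\delta_y=\delta_y^0$. A *functional* is a finite real combination of the $\delta_y^j$, and its *order* is the largest $j$ that occurs. A *measure* is a functional of order zero, and $\nu\{x\}$ denotes its mass at $x$. A functional is *$k$-balanced* if it annihilates all polynomials of degree less than $k$, and *balanced* if it is $m$-balanced. Define a symmetric bilinear form by

$$B(\delta_x^i,\delta_y^j)=\frac{(-1)^j}{i!\,j!}\,\phi^{(i+j)}(x-y)\quad(x\ne y),\qquad B(\delta_x^i,\delta_x^j)=0,$$

and put $U_\nu(x)=B(\delta_x,\nu)$.

For $\nu=\sum_kd_k\delta_y^k$ and $x\neq y$, we have

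$$U_\nu(x)=\phi(x-y)\,r\Big(\frac1{x-y}\Big),\qquad r(u)=\sum_k(-1)^k\binom\alpha k d_ku^k.\tag{1}$$

None of these binomial coefficients vanishes.

Let $\check\nu$ be the reflection of $\nu$ in the origin, and set

$$\nu^\pm=\nu\pm(-1)^m\check\nu,\qquad B_\pm(\mu,\nu)=B(\mu,\nu)\pm(-1)^mB(\mu,\check\nu)=\tfrac12B(\mu^\pm,\nu^\pm).$$

Then $\nu^\pm$ has type $\pm1$. It is balanced if and only if $\nu(x^j)=0$ for all $j$ in

$$I_\pm=\{0\le j<m:\ (-1)^{j+m}=\pm1\}.$$

Note that $|I_+|=\lfloor m/2\rfloor$ and $|I_-|=\lceil m/2\rceil$.

**Lemma 2.2.** *If a functional $\nu$ and a polynomial $p$ are not both zero, then $U_\nu+p$ has at most countably many zeros.*

*Proof.* The function is analytic off the support of $\nu$, so it suffices to exclude vanishing on an interval that avoids the support. By (1), on such an interval it equals

$$p(x)+\sum_yC_y(x-y)^\alpha\, r_y\big(1/(x-y)\big),\qquad C_y\ne0,$$

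with branches holomorphic in the upper half-plane. If this vanishes on the interval, it vanishes in the half-plane. Near a given $y$ all other terms extend holomorphically, while the term for $y$ is asymptotic to a multiple of a non-integer power of $x-y$ unless $r_y=0$. Hence $\nu=0$, and then $p=0$. ∎

For a finite set $Z$ and $0\le j<|Z|$, let $\pi_j$ be the measure on $Z$ that maps a polynomial of degree less than $|Z|$ to its coefficient of $x^j$. If $Z$ is symmetric, then $\check\pi_j=(-1)^j\pi_j$. For a measure $\theta$ on $Z$, let $\theta[y,\varepsilon]$ be its image under $z\mapsto y+\varepsilon z$, and put

$$e_j[y,\varepsilon]=\varepsilon^{-j}\pi_j[y,\varepsilon].$$

**Lemma 2.3.** *Let $\theta,\theta'$ be measures on $Z$, and let $\varepsilon\downarrow0$.*

1. *We have $U_{\theta[y,\varepsilon]}(y+\varepsilon z)=\varepsilon^\alpha U_\theta(z)$ and $B(\theta[y,\varepsilon],\theta'[y,\varepsilon])=\varepsilon^\alpha B(\theta,\theta')$. In particular, $B(e_i[y,\varepsilon],e_j[y,\varepsilon])\to0$ for $i,j<m$.*
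2. *If $\theta$ is $j$-balanced, then $\varepsilon^{-j}\theta[y,\varepsilon]\to\theta(x^j)\delta_y^j$. The limit holds on functions smooth near $y$. It may be taken in both arguments of $B$ at once when the two centres differ.*
3. *The functionals $e_j[y,\varepsilon]$ and $\delta_y^j$ agree on polynomials of degree less than $|Z|$.*

*Proof.* Statement (1) follows from homogeneity and $\alpha>2m-2$. The others follow from Taylor's formula. ∎

The second part of the next lemma is a form of the well-known reflection positivity of power kernels; compare [6].

**Lemma 2.4.** *Let $\nu\ne0$ be a balanced functional.*

1. *If $\nu$ has order less than $m$, then $B(\nu,\nu)>0$.*
2. *If $\nu$ is supported in $[0,\infty)$ and has order less than $m$ at $0$, then $B_\tau(\nu,\nu)>B_{-\tau}(\nu,\nu)$.*

*Proof.* (1) Replace each $\delta_y^j$ by $e_j[y,\varepsilon]$, with $|Z|=m$. Since $\Omega$ is semidefinite for all knots, Lemma 2.3 shows that $B$ is semidefinite on balanced functionals of order less than $m$. If $B(\nu,\nu)=0$, the Cauchy–Schwarz inequality shows that every balanced measure annihilates $U_\nu$. Then $U_\nu$ is a polynomial, contrary to Lemma 2.2.

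(2) For $t\ge0$,

$$t^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(e^{-st}-\sum_{k\le\lfloor\alpha\rfloor}\frac{(-st)^k}{k!}\Big)s^{-1-\alpha}\,ds.$$

Put $t=x+y$ and apply $\nu$ in each variable. For $t>0$ we may differentiate under the integral. At $t=0$ at most $2m-2\le\lfloor\alpha\rfloor$ derivatives occur, and these derivatives of the integrand vanish, in agreement with Definition 2.1. Each monomial $x^iy^j$ in the polynomial part has $i+j\le2m-1$, and so is annihilated. Therefore

$$B_+(\nu,\nu)-B_-(\nu,\nu)=\frac2{\Gamma(-\alpha)}\int_0^\infty\nu(e^{-sx})^2\,s^{-1-\alpha}\,ds.$$

The integral is positive, and $\Gamma(-\alpha)$ has sign $\tau$. ∎

It is convenient to allow weights temporarily. Let $\mathcal M(X)$ be the space of balanced measures on a finite set $X$. For positive weights $w$, put

$$\langle\mu,\nu\rangle_w=\sum_{x\in X}\mu\{x\}\nu\{x\}/w(x).$$

The *eigenvalues of $(X,w)$* are those of $B$ relative to this inner product on $\mathcal M(X)$. Thus a nonzero $\mu\in\mathcal M(X)$ is an eigenvector for $\lambda$ if and only if

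$$U_\mu(x)+p(x)=\lambda\,\mu\{x\}/w(x)\qquad(x\in X)\tag{2}$$

for some polynomial $p$ of degree less than $m$. For $w=1$ we omit the subscript, and we recover the positive eigenvalues of $\Omega$. When $X$ and $w$ are symmetric, $N_\pm(\lambda)$ is the positive index of $B-\lambda\langle\cdot,\cdot\rangle_w$ on the subspace of type $\pm1$.

**Example 2.5.** Let $Z$ be symmetric, with $|Z|=m+1$ and $w=1$. Then $\mathcal M(Z)$ is spanned by the divided difference $\pi_m$, which has type $+1$ and no zero mass. By (2), there are $\lambda_0>0$ and a polynomial $P$ of degree less than $m$ with

$$U_{\pi_m}(z)+P(z)=\lambda_0\,\pi_m\{z\}\qquad(z\in Z).\tag{3}$$

By symmetry, $P$ has the parity of $x^m$. Hence $\deg P\le m-2$, with $P=0$ if $m=1$.

**Lemma 2.6.** *Let $X$ and $w$ be symmetric.*

1. *If $\lambda>0$ is not an eigenvalue of $(X,w)$, then the imbalance of $(X,w)$ at $\lambda$ is also an imbalance of some unweighted symmetric knot set.*
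2. *If the eigenvalues of $(X,w)$ are simple, their sequence of types is realizable. The realization can be chosen to preserve the number of sign changes of each eigenvector that has no zero entry.*

*Proof.* These properties are stable under small changes of $w$, and multiplying $w$ by a constant only rescales the eigenvalues. We may thus assume that $w$ has integer values.

Form $\Omega$ with each knot $x$ repeated $w(x)$ times. Vectors that sum to zero on each group of repetitions lie in its kernel. Their orthogonal complement in the range of $Q$ consists of the vectors $c$ with entries $\mu\{x\}/w(x)$, where $\mu\in\mathcal M(X)$. For these, $c^\top\Omega c=B(\mu,\mu)$ and $c^\top c=\|\mu\|_w^2$. So this matrix has the positive eigenvalues, types and sign changes of $(X,w)$.

Now separate the repeated knots slightly and symmetrically. The claims follow because $\Omega$ is continuous in the knots as long as at least $m$ of them are distinct. ∎

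## 3. Main Theorem

We start with the inequality that survives.

**Proposition 3.1.** *For all symmetric knots and all $\lambda>0$, we have $h(\lambda)\le\lceil m/2\rceil$ if $\alpha<2m-1$, and $h(\lambda)\ge-\lfloor m/2\rfloor$ if $\alpha>2m-1$.*

*Proof.* Consider the span of the eigenvectors of type $-\tau$ with eigenvalues above $\lambda$. Each element is uniquely of the form $\nu^{-\tau}$ with $\nu$ a measure on the nonnegative knots, provided we require $\nu\{0\}=0$ when the type is odd. With this convention, $\|\nu^{\tau}\|\le\|\nu^{-\tau}\|$.

Impose the further conditions $\nu(x^j)=0$ for $j\in I_\tau$. Then $\nu$ is balanced. If $\nu\neq0$, Lemma 2.4(2) gives

$$B(\nu^\tau,\nu^\tau)>B(\nu^{-\tau},\nu^{-\tau})>\lambda\|\nu^{-\tau}\|^2\ge\lambda\|\nu^\tau\|^2.$$

Hence $N_\tau(\lambda)\ge N_{-\tau}(\lambda)-|I_\tau|$, which is the claim. ∎

**Definition 3.2.** For a functional $\nu$, let $\nu^\circ=\nu-\sum_{j<m}\nu(x^j)\delta_0^j$, which is balanced. For $x,y>0$, put

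$$K_\pm(x,y)=B_\pm(\delta_x^\circ,\delta_y^\circ),\qquad \kappa_\pm=K_\pm(1,1).$$

**Lemma 3.3.** *We have $\kappa_\tau>\kappa_{-\tau}>0$. For $0<x\le y$, we have $K_\pm(x,y)=(xy)^{\alpha/2}k_\pm(x/y)$, where*

$$k_\pm(u)=\pm2\sum_{j\ge0,\ (-1)^{j+m}=\pm1}\operatorname{sgn}\Big(j-\frac\alpha2\Big)\binom\alpha j\,u^{|j-\alpha/2|}.\tag{4}$$

*As $u\to0$, each $k_\pm(u)$ is asymptotic to a positive multiple of a positive power of $u$.*

*Proof.* The first claim follows from Lemma 2.4. By (1), for nonzero $x,y$,

$$B(\delta_x^\circ,\delta_y^\circ)=\phi(x-y)-\sum_{j<m}\binom\alpha j\Big[(-y/x)^j\phi(x)+(-x/y)^j\phi(y)\Big].$$

Apply this at $(\pm x,y)$ and expand $(y\mp x)^\alpha$ by the binomial series to obtain (4). The leading terms are $2\binom\alpha mu^{m-\alpha/2}$ for $k_+$ and $2\binom\alpha{m-1}u^{\alpha/2-m+1}$ for $k_-$. Both coefficients are positive because $\alpha>m-1$. ∎

For $m=2$ one finds $\kappa_+=2^\alpha-4$ and $\kappa_-=4\alpha-2^\alpha$. In $(2,4)$ these expressions agree only at the cubic exponent.

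**Lemma 3.4.** *Give the knots $\pm y_i$ weight $w_i$, where $0<y_1<\dots<y_L$. Add the knots $\varepsilon Z$, each with weight $a\varepsilon^{-\alpha}$, where $a>0$ and $Z$ is symmetric with $m$ or $m+1$ points. As $\varepsilon\to0$, the eigenvalues of type $\pm1$ converge to those of*

$$A_\pm=\big[\sqrt{w_iw_j}\,K_\pm(y_i,y_j)\big],$$

*except that, if $|Z|=m+1$, there is one further eigenvalue. It has type $+1$ and converges to $a\lambda_0$.*

*Proof.* Put $\beta_i=\delta_{y_i}-\sum_{j<m}y_i^j\,e_j[0,\varepsilon]$. If $|Z|=m$, the measures $\sqrt{w_i/2}\,\beta_i^\pm$ form a basis of the subspace of type $\pm1$. The central knots contribute $O(\varepsilon^{\alpha-2m+2})$ to their inner products, so the basis is orthonormal in the limit. By Lemma 2.3, the matrix of $B$ tends to $A_\pm$.

If $|Z|=m+1$, add the basis vector $\varepsilon^{-\alpha/2}\pi_m[0,\varepsilon]$. Its norm is constant and its Rayleigh quotient is $a\lambda_0$. In both forms, its products with the other basis vectors are $O(\varepsilon^{m-\alpha/2}+\varepsilon^{\alpha/2-m+1})$, which tends to zero. ∎

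The following lemma is a version of the unit interval representation of semiorders [9].

**Lemma 3.5.** *Let a sequence of $N$ signs have nonnegative partial sums. There are reals $s_1,\dots,s_L$ such that the numbers $s_i$, labelled $+1$, and $s_i+1$, labelled $-1$, are all distinct, and the labels of the $N$ smallest form the given sequence.*

*Proof.* We proceed term by term. After $k$ terms, the $k$ smallest numbers carry the required labels and all remaining numbers carry the label $-1$. The count of remaining numbers is then the $k$th partial sum.

If the next term is $-1$, this count is positive and nothing needs to be added. If it is $+1$, choose a new $s_i$ above the $k$ smallest numbers and below the remaining ones. The new number $s_i+1$ exceeds all the others. ∎

**Theorem 3.6.** *Let $\alpha>0$ not be an integer. Then the following statements hold.*

1. *If $\alpha<2m-1$, every finite sequence of signs with partial sums at most $1$ is realizable. If $\alpha>2m-1$, every finite sequence of signs with nonnegative partial sums is realizable.*
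2. *If $\alpha<3$, no other sequence is realizable.*
3. *For every $N\ge1$ there is a symmetric set of $m+2(m+1)N$ knots with $h(\lambda)=\tau N$ for some $\lambda>0$.*

*Proof.* *Statement (1).* First suppose that $(\tau\sigma_k)$ has nonnegative partial sums, and take the numbers $s_i$ of Lemma 3.5 for this sequence. Put $R=\kappa_\tau/\kappa_{-\tau}>1$ and $a_i=R^{-s_i}/\kappa_\tau$. In Lemma 3.4, choose $|Z|=m$, $y_i=t^i$ and $w_i=a_it^{-i\alpha}$. By Lemma 3.3,

$$A_\pm=\big[\sqrt{a_ia_j}\,k_\pm(t^{-|i-j|})\big]\longrightarrow\operatorname{diag}(a_i\kappa_\pm)\qquad(t\to\infty).\tag{5}$$

The limiting eigenvalues are $R^{-s_i}$, of type $\tau$, and $R^{-s_i-1}$, of type $-\tau$. They are distinct, and their types begin with the required sequence. Take $t$ large, then $\varepsilon$ small, and apply Lemma 2.6.

It remains to treat $\tau=-1$ when some partial sum equals $1$. Delete the first term at which this happens, which is a $+1$. The shortened sequence has nonpositive partial sums, so the construction above applies to it. Now use $|Z|=m+1$, and choose $a$ so that $a\lambda_0$ occupies the deleted position.

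*Statement (2).* Each partial sum of a realizable sequence is a value of $h$. Proposition 3.1 gives $h\le1$ for $\alpha\in(0,1)\cup(2,3)$, and $h\ge0$ for $\alpha\in(1,2)$.

*Statement (3).* Here all weights equal $1$. Let $Z$ be as in Example 2.5, and let $Z_0$ be symmetric with $m$ points. Fix $0<y_1<\dots<y_N$ and reals $\rho_1,\dots,\rho_N$. Put $\lambda=\lambda_0\varepsilon^\alpha$, and define $\varepsilon_a$ by

$$\lambda_0\|\pi_m\|^2(\varepsilon_a^\alpha-\varepsilon^\alpha)=\rho_a\varepsilon^{2m}.$$

Since $2m>\alpha$, we have $\varepsilon_a/\varepsilon\to1$. The knots are $\varepsilon Z_0$ and $\pm(y_a+\varepsilon_aZ)$ for $a=1,\dots,N$.

Given $\nu=\sum_a\sum_{j\le m}d_{aj}\delta_{y_a}^j$, form a measure $\nu_\varepsilon$ from $\nu^\circ$ as follows. Replace $\delta_{y_a}^j$ by $e_j[y_a,\varepsilon_a]$, and replace $\delta_0^j$ by the measure $e_j[0,\varepsilon]$ built from $Z_0$. The measures $\nu_\varepsilon^\pm$ parametrize the balanced measures of type $\pm1$.

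On the pair $e_i[y_a,\varepsilon_a]$, $e_j[y_a,\varepsilon_a]$, the form $B-\lambda\langle\cdot,\cdot\rangle$ takes the value

$$\varepsilon_a^{\alpha-i-j}\big(B(\pi_i,\pi_j)-\lambda_0\langle\pi_i,\pi_j\rangle\big)+\lambda_0(\varepsilon_a^\alpha-\varepsilon^\alpha)\,\varepsilon_a^{-i-j}\langle\pi_i,\pi_j\rangle.$$

The first term tends to zero when $i+j\le2m-2$. In the other cases we may take $i=m$ and $j\ge m-1$, and by (3) the bracket equals $-\pi_j(P)=0$. The second term tends to $\rho_a$ if $i=j=m$, and to zero otherwise. Together with Lemma 2.3, this gives

$$\tfrac12\big(B(\nu_\varepsilon^\pm,\nu_\varepsilon^\pm)-\lambda\|\nu_\varepsilon^\pm\|^2\big)\longrightarrow B_\pm(\nu^\circ,\nu^\circ)+\sum_a\rho_ad_{am}^2.$$

Now take $y_a=t^a$ and $\rho_a=\rho\,y_a^{\alpha-2m}$, and write the limiting form in the basis $y_a^{j-\alpha/2}\delta_{y_a}^j$. Termwise differentiation of (4) shows that the off-diagonal blocks tend to zero as $t\to\infty$. By homogeneity, every diagonal block is $G_\pm(d)+\rho d_m^2$, where $G_\pm(d)=B_\pm(\nu^\circ,\nu^\circ)$ for $\nu=\sum_{j\le m}d_j\delta_1^j$.

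By Lemma 2.4, both forms $G_\pm$ are positive definite on $\{d_m=0\}$, and $G_\tau-G_{-\tau}$ is positive definite. Thus the minima $g_\pm=\min\{G_\pm(d):d_m=1\}$ exist and satisfy $g_\tau>g_{-\tau}$. Choose $-\rho$ strictly between them. Each block is then nondegenerate, with positive index $m+1$ for type $\tau$ and $m$ for type $-\tau$. Taking $t$ large and then $\varepsilon$ small gives $h(\lambda)=\tau N$. ∎

**Remark 3.7.** If $\alpha=2m-1$, then for any knots the positive eigenvalues of $\Omega$ are simple, and the $k$th eigenvector has $k+m-1$ sign changes [3]. An even vector has an even number of sign changes and an odd vector an odd number. As in [8], this forces alternation on all symmetric knots.

Theorem 3.6 shows that no non-integer degree has this property. Indeed, every finite word of parities then occurs among consecutive eigenvectors, since it can be preceded by a long run of type $\tau$. The number of realizable sequences of length $N$ is $\binom{N+1}{\lfloor(N+1)/2\rfloor}$ throughout $2<\alpha<3$. It drops to $1$ at $\alpha=3$, and it is at least $\binom N{\lfloor N/2\rfloor}$ for $3<\alpha<4$.

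## 4. Exact Range of the Parity Imbalance

For $\alpha>3$, Proposition 3.1 permits imbalances that Theorem 3.6 does not produce. For example, it permits $h=-1$ when $3<\alpha<4$. We now show that all these values occur.

Call a nonzero measure $\gamma$ *coherent* if $\gamma\{x\}U_\gamma(x)>0$ at each point of its support. Its *associated weights* are $w(x)=\gamma\{x\}/U_\gamma(x)$. By (2), a balanced coherent measure is an eigenvector for these weights, with eigenvalue $1$.

The next lemma has no cubic analogue. For $\alpha=3$, a $4$-balanced measure $\gamma$ has $U_\gamma=0$ at the extreme points of its support.

**Lemma 4.1.** *For every $J\ge m$ there is a $J$-balanced coherent measure.*

*Proof.* Fix distinct points $y_0,\dots,y_J$. For further distinct points $x_1,\dots,x_q$ and numbers $v_i>0$, consider

$$\nu=\sum_{a=0}^J\sum_{j=0}^md_{aj}\delta_{y_a}^j+\sum_{i=1}^qc_i\delta_{x_i}$$

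and the linear system

$$B(\delta_{y_a}^j,\nu)=0\ \ (0\le a\le J,\ j<m),\qquad \nu(x^k)=0\ \ (k<J),\qquad U_\nu(x_i)=v_ic_i\ \ (i\le q).\tag{6}$$

It has one more unknown than equations. Let $C_a$ be the square matrix obtained by deleting the column of $d_{am}$.

We first arrange that every $C_a$ is invertible. Start with $q=0$. Adding a point $x$ and a number $v$ borders each $C_a$ with one row and one column, with corner entry $-v$. An invertible $C_a$ stays invertible for all but one value of $v$.

If $C_a$ is singular, fix a right and a left null vector. The new row applied to the right null vector has the form $U_\mu(x)$ with $\mu\ne0$. The left null vector applied to the new column has the form $U_{\mu'}(x)+p(x)$ with $(\mu',p)\ne0$. By Lemma 2.2, both are nonzero for all but countably many $x$. For such $x$ the rank rises by two, so the nullity falls by one.

These choices can be made for all $a$ at once, and after finitely many steps every $C_a$ is invertible. Then (6) has full row rank, and its nonzero solutions have $d_{am}\ne0$ for every $a$.

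Next take $Z$ and $P=\sum_jP_jz^j$ from Example 2.5. Replace the part of $\nu$ at $y_a$ by $\nu_a=\sum_jd_{aj}e_j[y_a,\varepsilon]$, and replace the first group of equations in (6) by

$$\delta_{y_a}^j(U_{\nu-\nu_a})=d_{am}\,\varepsilon^{\alpha-m-j}P_j\qquad(j<m).$$

Since $P_{m-1}=0$ and $\alpha>2m-2$, the new system converges to (6) as $\varepsilon\to0$. By full row rank, it has solutions converging to a nonzero solution of (6). These solutions are $J$-balanced measures.

Taylor's formula gives $U_{\nu-\nu_a}(y_a+\varepsilon z)=d_{am}\varepsilon^{\alpha-m}P(z)+O(\varepsilon^m)$. Using (3) and $m>\alpha-m$, we obtain for $z\in Z$

$$\nu\{y_a+\varepsilon z\}=\varepsilon^{-m}\big(d_{am}\pi_m\{z\}+o(1)\big),\qquad U_\nu(y_a+\varepsilon z)=\varepsilon^{\alpha-m}\big(\lambda_0d_{am}\pi_m\{z\}+o(1)\big).$$

Their product is positive for small $\varepsilon$. At $x_i$ the corresponding product is $v_ic_i^2$, which is positive if $x_i$ is in the support. ∎

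**Lemma 4.2.** *The measure in Lemma 4.1 can be chosen so that the eigenvalue $1$ is simple for its associated weights.*

*Proof.* Choose a $J$-balanced coherent $\gamma$ that minimizes the multiplicity. Let $Z$ be its support, $w$ its weights, and $g=U_\gamma$.

Suppose that the multiplicity is at least two, and fix $z_1\in Z$. Then there is an eigenvector $\mu$ for the eigenvalue $1$ with $\mu\{z_1\}=0$. Let $f=U_\mu+p$ be the function in (2). It vanishes at $z_1$ and is analytic near $z_1$.

Fix $y\notin Z$ with $g(y)\ne0$. Since $|Z|>J$, we may define

$$\nu_y=\delta_y-\sum_{j<J}y^j\pi_j,\qquad \gamma_t=\gamma+t\nu_y.$$

For small $t$ with $tg(y)>0$, the measure $\gamma_t$ is $J$-balanced and coherent. Let $W_t$ be the diagonal matrix of its weights on $Z\cup\{y\}$. It extends smoothly to $t=0$, where the weight at $y$ is zero.

Let $\Omega^\dagger$ be the Moore–Penrose inverse of $\Omega$ for the knots $Z\cup\{y\}$. Every vector is the vector of values of a unique function $U_\theta+p$, with $\theta$ a balanced measure on these knots and $\deg p<m$, and $\Omega^\dagger$ maps it to $\theta$. By (2), the nullity of $\Omega^\dagger-W_t$ is therefore the multiplicity belonging to $\gamma_t$. This also holds at $t=0$, where the kernel contains the vector $\mathbf f$ of values of $f$.

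By minimality, the nullity does not drop for small admissible $t$. Hence there are kernel vectors $\mathbf f_t\to\mathbf f$. Symmetry gives $\mathbf f^\top(W_t-W_0)\mathbf f_t=0$. Dividing by $t$ and letting $t\to0$, we find

$$\frac{f(y)^2}{g(y)}=\sum_{z\in Z}f(z)^2\,\frac{w(z)U_{\nu_y}(z)-\nu_y\{z\}}{g(z)}=:H(y).$$

Since $f(z_1)=0$, the function $H$ is a polynomial plus a combination of the $\phi(y-z)$ with $z\ne z_1$. So it is analytic near $z_1$. By Lemma 2.2 and continuity, $f^2=gH$ everywhere, and $f$ is not identically zero near $z_1$. Thus $g=f^2/H$ is meromorphic near $z_1$. This is impossible, because $g$ is an analytic function plus a nonzero multiple of $|y-z_1|^\alpha$. ∎

The last ingredient is an explicit Runge-type statement, in the spirit of the density theorem of Dipierro, Savin and Valdinoci [4].

**Lemma 4.3.** *Let $I\subseteq\{0,\dots,m-1\}$, let $y_a\in[2,3]$ be distinct points for $a\in I$, and let $\eta>0$. There are functionals $d_a=\sum_{k\ge m}d_{ak}\delta_{y_a}^k$ such that, for $a,b\in I$ and $j<m$,*

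$$B(\delta_{y_b}^j,d_a)=\delta_{y_b}^j(x^a),\qquad B(d_b,d_a)=0\qquad(b\ne a),\tag{7}$$

$$|B(\delta_{y_b}^j,\check d_a)|<\eta,\qquad |B(d_b,\check d_a)|<\eta.\tag{8}$$

*Proof.* We choose the $d_a$ one at a time. For (7), it suffices that $U_{d_a}$ agree with $x^a$ to a sufficiently high fixed order at each $y_b$ with $b\ne a$. Indeed, every previously chosen $d_b$ annihilates $x^a$.

By (1), this is a Hermite interpolation problem for the polynomial $r$ at the points $1/(y_b-y_a)$, all of modulus at least $1$. Suppose it has $\ell$ conditions. If $\ell=0$, take $d_a=0$. Otherwise solve it with $r(u)=u^Ms(u)$ and $\deg s<\ell$.

The interpolation data for $s$ grow at most polynomially in $M$, and $|\binom\alpha k|$ has order $k^{-1-\alpha}$. Hence $d_{ak}=0$ unless $M\le k<M+\ell$, and these coefficients grow at most polynomially in $M$. On the other hand, for $x,y\in[2,3]$,

$$\big|B\big(\delta_x^k,(\delta_y^l)^{\vee}\big)\big|=\binom{k+l}k\left|\binom\alpha{k+l}\right|(x+y)^{\alpha-k-l}\le C\,2^{-k-l},$$

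where ${}^\vee$ denotes reflection. So all the quantities in (8) that involve $d_a$ and are defined at this stage tend to zero as $M\to\infty$. This includes $B(d_a,\check d_a)$. ∎

**Theorem 4.4.** *Let $\alpha>0$ not be an integer. As the symmetric knots and $\lambda>0$ vary, the set of values of $h(\lambda)$ is exactly*

$$\{h\in\mathbb Z:h\le\lceil m/2\rceil\}\quad\text{if }\alpha<2m-1,\qquad \{h\in\mathbb Z:h\ge-\lfloor m/2\rfloor\}\quad\text{if }\alpha>2m-1.$$

*Proof.* By Proposition 3.1 and Theorem 3.6, it suffices to attain every integer from $-\lfloor m/2\rfloor$ to $\lceil m/2\rceil$. These are exactly the numbers

$$|I_-\cup I|-|I_+\cup I|,\qquad I\subseteq\{0,\dots,m-1\}.$$

The empty set gives $0$ or $1$, which are already attained. Fix a nonempty $I$ and distinct points $y_a\in[2,3]$ for $a\in I$.

*The model forms.* Let $V$ be spanned by the $\delta_{y_a}^j$ with $a\in I$ and $j<m$. Put $V_\pm=\{\nu\in V:\nu(x^j)=0\text{ for }j\in I_\pm\}$, and consider

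$$F_\pm(\nu,t)=B_\pm(\nu,\nu)+2\sum_{a\in I}t_a\,\nu(x^a)+\rho\sum_{a\in I}t_a^2,\qquad(\nu,t)\in V_\pm\times\mathbb R^I.$$

Completing the squares in $t$ leaves $B_\pm(\nu,\nu)-\rho^{-1}\sum_a\nu(x^a)^2$. By Lemma 2.4(1), $B_\pm$ is positive definite on $V_\pm$. Moreover, the moments $\nu(x^j)$ with $j<m$ are linearly independent on $V$. Hence, for small $\rho>0$, the form $F_\pm$ is nondegenerate with positive index

$$|I|+\dim V-|I_\pm\cup I|.\tag{9}$$

Fix such a $\rho$, and take the $d_a$ from Lemma 4.3. With $d=\sum_at_ad_a$, put

$$\widetilde F_\pm(\nu,t)=F_\pm(\nu,t)\pm(-1)^m\big(2B(\nu,\check d)+B(d,\check d)\big).$$

By (8), we may choose $\eta$ so small that $\widetilde F_\pm$ is also nondegenerate with positive index (9).

*The knots.* Let the integer $q$ exceed $\alpha$ and the orders of all the $d_a$. Take a $(q+1)$-balanced coherent measure $\gamma$ as in Lemma 4.2, with support $Z$ and weights $w$. Define the balanced measures

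$$\mu_a=\varepsilon^{-q}\gamma[y_a,\varepsilon]+\sum_kd_{ak}\,e_k[y_a,\varepsilon].$$

Then $\mu_a\to d_a$ in the sense of Lemma 2.3(2). Use the knots $\pm(y_a+\varepsilon Z)$, with weights

$$w_\varepsilon(\pm x)=\frac{\mu_a\{x\}}{U_{\mu_a}(x)-x^a}=\varepsilon^{-\alpha}\big(w(z)+o(1)\big),\qquad x=y_a+\varepsilon z.$$

The asymptotic formula holds by the choice of $q$, and it shows that the weights are positive for small $\varepsilon$. By construction, every measure $\xi$ on $y_a+\varepsilon Z$ satisfies

$$B(\xi,\mu_a)-\langle\xi,\mu_a\rangle_{w_\varepsilon}=\xi(x^a).\tag{10}$$

Finally, put $\lambda=1-\rho\,\varepsilon^{2q-\alpha}/\|\gamma\|_w^2$.

*The limit.* The number $N_\pm(\lambda)$ is the positive index of $B_\pm-\lambda\langle\cdot,\cdot\rangle_{w_\varepsilon}$ on the measures on the positive knots whose moments indexed by $I_\pm$ vanish. Let $\Theta$ be the $w$-orthogonal complement of $\gamma$ in $\mathcal M(Z)$. For small $\varepsilon$, a basis of the measures on the $a$th cluster is

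$$e_j[y_a,\varepsilon]\ \ (j<m),\qquad \mu_a,\qquad \varepsilon^{-\alpha/2}\theta[y_a,\varepsilon]\ \ (\theta\text{ in a basis of }\Theta).$$

The moment conditions involve only the first group, and they are those defining $V_\pm$.

Between different clusters, including reflected ones, Lemma 2.3(2) replaces the three groups in the limit by $\delta_{y_a}^j$, $d_a$ and $0$. Within one cluster, the form $B-\langle\cdot,\cdot\rangle_{w_\varepsilon}$ behaves as follows.

- Products of the first group with the first or third group tend to zero, since $\alpha/2>m-1$.
- By (10), the product of $\mu_a$ with $e_j[y_a,\varepsilon]$ is $\delta_{y_a}^j(x^a)$. Its products with itself and with the third group vanish.
- On the third group, the form converges to the restriction $D$ of $B-\langle\cdot,\cdot\rangle_w$ to $\Theta$. The form $D$ is nondegenerate because the eigenvalue $1$ is simple.

The remaining term is $(1-\lambda)\langle\cdot,\cdot\rangle_{w_\varepsilon}$. It tends to $\rho$ on each pair $(\mu_a,\mu_a)$. It tends to zero on all other pairs, because the other basis vectors have bounded norms.

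In view of (7), the limiting form is the direct sum of $\widetilde F_\pm$ and $|I|$ copies of $D$. Thus, for small $\varepsilon$, the number $\lambda$ is not an eigenvalue, and (9) gives $h(\lambda)=|I_-\cup I|-|I_+\cup I|$. Lemma 2.6(1) removes the weights. ∎

**Remark 4.5.** For $3<\alpha<4$, both inequalities in $0\le h\le1$ can fail, but the first fails by at most one. For non-integer $\alpha>3$ we have determined the range of the partial sums, but not the full list of realizable sequences. In particular, we do not know how early a partial sum can equal $-1$ when $3<\alpha<4$.

## 5. Parity and Oscillation of the Spline Eigenbasis

Let $\psi_k$ be an eigenvector for the $k$th largest eigenvalue of $\Omega$. Its spline eigenfunction $f_{k+m}$ is the unique interpolant of $\psi_k$ of the form $U_\theta+p$, with $\theta$ a balanced measure on the knots and $\deg p<m$.

**Proposition 5.1.** *On symmetric knots, if $\psi_k$ is even or odd, then $f_{k+m}$ has the same parity. Hence Theorems 3.6 and 4.4 also describe the parities of the spline eigenfunctions.*

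*Proof.* The function $f_{k+m}(-x)$ has the same form and interpolates the reversed vector. The claim follows from uniqueness. ∎

We finish with sign changes when $m=2$. Write $S(\psi)$ for the number of sign changes of $\psi$. In the cubic case, $S(\psi_k)=k+1$.

**Theorem 5.2.** *Let $2<\alpha<4$ with $\alpha\ne3$, and let $N+1$ be prime. There are symmetric knots for which the $2N$ largest eigenvalues are simple and, for $k=1,\dots,N$,*

$$\big(S(\psi_k),\,S(\psi_{N+k})\big)=\begin{cases}(2k+1,\ 2k),&\alpha<3,\\ (2k,\ 2k+1),&\alpha>3.\end{cases}$$

*In particular, $f_{N+2}$ has at least $2N$ zeros, while $\psi_{N+1}$ has at most three sign changes.*

*Proof.* In Lemma 3.4, take $Z=\{-1,1\}$, $y_i=t^i$ and $w_i=t^{-i\alpha}$ for $i=1,\dots,N$. By (5) and Lemma 3.3, as $t\to\infty$,

$$A_\pm=\kappa_\pm\,\mathrm{Id}+k_\pm(1/t)\big(T+o(1)\big),$$

where $k_\pm(1/t)$ is positive and tends to zero, and $T$ is the adjacency matrix of a path on $N$ vertices. For large $t$, all eigenvalues are therefore simple, and those of type $\tau$ precede those of type $-\tau$.

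The $k$th eigenvector $(s_i)$ of $A_\pm$ converges, after normalization, to $(\sin(ik\pi/(N+1)))_i$. This vector has $k-1$ sign changes. It has no zero entry, because $N+1$ is prime.

By the proof of Lemma 3.4, the corresponding eigenvector of the weighted knot set is $\sum_is_i't^{-i\alpha/2}\beta_i^\pm$, where $s_i'\to s_i$ as $\varepsilon\to0$. Its mass at $y_i$ has the sign of $s_i'$. Its mass at $\varepsilon$ is

$$-\sum_is_i'\,t^{-i\alpha/2}\quad\text{in the even case},\qquad-\varepsilon^{-1}\sum_is_i'\,t^{i(1-\alpha/2)}\quad\text{in the odd case}.$$

Take $t$ large and then $\varepsilon$ small. Since $\alpha>2$, the term $i=1$ dominates in both sums. So there are exactly $k$ sign changes on the positive knots. The whole vector has $2k$ sign changes if it is even, and $2k+1$ if it is odd.

Lemma 2.6(2) removes the weights. The assertion about zeros follows from the intermediate value theorem. ∎
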